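# A CHARACTERIZATION OF THE MODELS IN WHICH BAYES ESTIMATES STAY CONSISTENT UNDER MISSPECIFICATION

Claude

*Autonomous unpublished manuscript*

We call a dominated model for i.i.d. observations universally consistent if every positive true density at finite Kullback–Leibler divergence from it has a pseudotrue density to which the posterior converges a.s., in the weak topology, for every prior charging the near minimizers of the divergence. We prove that a model, parametric or not, has this property if every positive weak limit of its densities, and the geometric mean of any two of them, lies below one of its densities. Under assumptions of local boundedness and of nondegeneracy, these two conditions are also necessary.

For smooth identifiable parametric models that degenerate at the boundary, the property is equivalent to a pointwise inequality between the first two derivatives of the log likelihood. Under moment conditions it implies asymptotic normality of posterior means, and where it fails no prior with a continuous positive density restores convergence. Normal regression on a uniformly bounded class is universally consistent exactly when the class is convex and compact in $L^2$. The $s$-concave densities on $R^k$, $-1/k<s<0$, are universally consistent exactly when $s\ge -1/(k+1)$, the exponent of the Cauchy distribution.

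*Key words and phrases.* Consistency, incorrect models, pseudotrue parameter, geometric mean, $s$-concave densities.

**1. Introduction.** In a correct model the posterior is weakly consistent as soon as the prior charges the Kullback–Leibler (K–L) neighborhoods of the true distribution. This theorem of Schwartz (1965) asks nothing of the model.

In an incorrect model the target is a pseudotrue density, one that minimizes the K–L divergence from the truth. Berk (1966, 1970) gave conditions for concentration on the set of such densities. Bunke and Milhaud (1998) obtained convergence of posterior moments, and consistency and asymptotic normality of Bayes estimators when the minimizer is unique. Infinite-dimensional models were treated by Kleijn and van der Vaart (2006), Shalizi (2009), De Blasi and Walker (2013) and Ramamoorthi, Sriram and Martin (2015); see also Mildner (2026). The conditions in use are sufficient ones: convexity, tests, bounds on entropy, or uniform convergence of log likelihoods. Most of them involve the unknown truth.

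Two kinds of failure are known. With several pseudotrue densities the posterior may oscillate forever [Berk (1966), Diaconis and Freedman (1986), Bunke and Milhaud (1998)]. With only one, the posterior may still avoid it [Grünwald and Langford (2007); see also Grünwald and van Ommen (2017)]. Bunke and Milhaud found good behavior in log-concave location families, in exponential families and in the location-scale Cauchy family, in part under symmetry assumptions on the truth. They found bad behavior in the family $N(\theta,a+b\theta^2)$. This raises the question of what separates these models. We treat the following problems.

1. For a given truth, determine exactly where the posterior may accumulate.
2. Characterize, by conditions on the model alone, the models in which neither failure can occur.
3. For smooth models, obtain a criterion that can be read off the log likelihood, and relate it to asymptotic normality.
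4. Decide the question for standard classes, in particular those with heavy tails.

Section 2 shows that, for locally bounded models and positive true densities, the first problem is solved by a level set of the divergence in the weak closure of the model. Theorem 3.1 is the main result. It gives two conditions that always suffice for the second problem and that are necessary under assumptions A1 and A2 below. Section 4 treats smooth models. Section 5 treats location, regression and $s$-concave models.

Several ideas come from earlier work. Theorem 2.1 is Schwartz's argument combined with the Donsker–Varadhan formula. Mixtures of oscillating densities, used in its converse, occur in the counterexamples of Barron, Schervish and Wasserman (1999) and of Grünwald and Langford (2007). The necessity in Theorem 3.1 is a statistical analogue of Klee's (1961) theorem that weakly closed sets with unique nearest points in Hilbert space are convex. Bauschke, Wang, Ye and Yuan (2009) study that question for Bregman distances, and Ricceri (2017) links unique extrema to minimax equalities. For the role of convexity and uniqueness in learning rates, see Lee, Bartlett and Williamson (1998) and van Erven et al. (2015). We know of no earlier necessary and sufficient condition for the second problem.

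We now fix the notation. The observations $X_1,X_2,\dots$ are i.i.d. with distribution $G$ and density $g$ w.r.t. a locally finite Borel measure $\mu$ on $R^k$. A *model* $\mathcal P$ is any nonempty set of probability densities w.r.t. $\mu$, which we identify with their distributions. Inequalities between densities, and the word positive, are meant $\mu$-a.e.

Let $\mathscr M$ be the compact metrizable space of probability measures on $R^k\cup\{\infty\}$ with the weak topology. The elements of the closure $\bar{\mathcal P}\subset\mathscr M$, including the members of $\mathcal P$, are called *limits*. For $\lambda\in\mathscr M$ let $q_\lambda$ be the density of its absolutely continuous part, and put

$$K(\lambda)=K_g(\lambda):=\int g\log (g/q_\lambda)\,d\mu,\qquad K_0:=\inf_{p\in\mathcal P}K(p).\tag{1.1}$$

A member with $K(p)=K_0<\infty$ is *pseudotrue*. Since $K(\lambda)$ is the relative entropy of $G$ w.r.t. $\lambda$, the Donsker–Varadhan formula [Dupuis and Ellis (1997), Lemma 1.4.3] gives

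$$K(\lambda)=\sup_u\Big\{\int u\,dG-\log\int e^u\,d\lambda\Big\},\tag{1.2}$$

where $u$ runs through the continuous functions on $R^k\cup\{\infty\}$. In particular $K$ is lower semicontinuous.

A *prior* is a probability measure $\xi$ on a measurable space $\Theta$, together with a jointly measurable family of members $p_\theta\in\mathcal P$. It is a *K–L prior* for $g$ if $\xi\{K(p_\theta)<K_0+\varepsilon\}>0$ for all $\varepsilon>0$. The posterior is

$$dP_{n,\xi}(\theta)=\frac{Z_n(p_\theta)\,d\xi(\theta)}{\int Z_n(p_\tau)\,d\xi(\tau)},\qquad Z_n(\lambda):=\prod_{i=1}^n\frac{q_\lambda(X_i)}{g(X_i)}.\tag{1.3}$$

We also regard it as a measure on $\mathscr M$. The two conditions on the model are these.

**C1:** For every limit $\lambda$ with positive $q_\lambda$ there is a $p\in\mathcal P$ with $p\ge q_\lambda$.

**C2:** For all $p_0,p_1\in\mathcal P$ there is a $p\in\mathcal P$ with $p\ge\sqrt{p_0p_1}$.

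A model satisfying C1 will be called *closed*. Condition C2 is the midpoint form of Fan's (1953) concavity condition, applied to the log likelihood.

EXAMPLE 1. If $\Theta$ is convex and $\log p_\theta(x)$ is concave in $\theta$, then C2 holds with the midpoint of the parameters. This covers exponential families with a convex set of natural parameters, and log-concave location families.

EXAMPLE 2. A convex set of densities, such as the set of all mixtures of a kernel, satisfies C2 with $p=(p_0+p_1)/2$.

**2. Consistency under a given true distribution.** For $K_0<\infty$ put

$$L_G:=\{\lambda\in\bar{\mathcal P}\mid K(\lambda)\le K_0\}.\tag{2.1}$$

Besides the pseudotrue densities, this set contains all limits that fit at least as well as the model can. We need an assumption only for the converse part.

**A1:** Every sequence in $\mathcal P$ has a subsequence $(p_j)$ for which there is an open set $O$ with $\mu(R^k\setminus O)=0$ and $\limsup_j\sup_Cp_j<\infty$ for all compact $C\subset O$.

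REMARK 1. A1 holds for uniformly bounded densities, hence for every model on a lattice. It also holds for mixtures of a fixed number of univariate normal densities with free variances; one removes from $O$ the limits of the means.

THEOREM 2.1. *Let $\mathcal P$ be any model, $K_0<\infty$ and $\xi$ a K–L prior. Then $L_G$ is nonempty and compact. For every open $U\supset L_G$ and every $\xi$-integrable $H\ge0$ there is a $\delta>0$ such that a.s., for all large $n$,*

$$\int_{\{p_\theta\notin U\}}H\,dP_{n,\xi}\le e^{-n\delta}.\tag{2.2}$$

PROOF. The first assertion follows from compactness and lower semicontinuity. For the same reasons the minimum of $K$ on $F=\bar{\mathcal P}\setminus U$ exceeds $K_0$, unless $F$ is empty. Almost surely,

$$\limsup_n \frac1n\log\int_{\{p_\theta\in F\}}Z_nH\,d\xi\le-\min_FK\quad\text{(Lemma A.1)},$$

$$\liminf_n \frac1n\log\int Z_n\,d\xi\ge-K_0\quad\text{(Lemma A.2)}.$$

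Division gives (2.2). □

REMARK 2. For $K_0=0$ we have $L_G=\{G\}$ and recover Schwartz's theorem.

REMARK 3. Let $\Theta\subset R^d$ be closed and $\theta\mapsto p_\theta$ weakly continuous. Suppose all limits arising as $\|\theta\|\to\infty$ have $K>K_0$. Let $d_G(\theta)$ be the distance from the set of pseudotrue parameters. The closure of $\{p_\theta\mid d_G(\theta)\ge\varepsilon\}$ misses $L_G$. Hence (2.2) gives $\int d_G^b\,dP_{n,\xi}\to0$ a.s. for every K–L prior with a finite moment of order $b>0$. Bunke and Milhaud note after their formula (2.20) that they lack a treatment of large $\|\theta\|$ by the K–L divergence. This provides one for such priors; their improper priors are not covered.

The set $L_G$ cannot be reduced.

THEOREM 2.2. *Assume* A1.

(i) *Let $g$ be positive and $K_0<\infty$. For every $\lambda\in L_G$ and every neighborhood $U$ of $\lambda$ there is a K–L prior with $\limsup_nP_{n,\xi}(U)=1$ a.s. Thus $L_G$ is the smallest closed set on whose neighborhoods the posterior concentrates a.s. for all K–L priors.*

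(ii) *For every limit $\lambda$ there is a discrete prior $\xi_\lambda$, not depending on $g$, with the following property. If $K(\lambda)<K_0$ and $\xi=\varepsilon\xi_\lambda+(1-\varepsilon)\xi'$, with $0<\varepsilon\le 1$ and $\xi'$ any prior, then every member of $\mathcal P$ has a neighborhood whose posterior probability tends to zero a.s.*

PROOF. Mixtures within the model can imitate the likelihood of a limit. Lemma A.3 provides finitely supported priors $\nu_N$ on $\mathcal P\cap U$, not depending on $g$, such that a.s., for some random $n_0$,

$$\int Z_n\,d\nu_N\ge\tfrac12Z_n(\lambda),\qquad N\ge n\ge n_0.\tag{2.3}$$

Put $\xi_\lambda=\sum_N\nu_N/[N(N+1)]$.

For (ii) take $U=\mathscr M$. By (2.3) with $N=n$ and the strong law, $\liminf n^{-1}\log\int Z_nd\xi\ge-K(\lambda)$. Every member has a closed neighborhood on which $\min K>K(\lambda)$. Lemma A.1 finishes the proof.

For (i), suppose first that $K(p)>K(\lambda)$ for all members $p$. Choose members $p_m$ with finite $K(p_m)\to K_0$. By the strong law,
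$$W_m:=\sup_n n^3Z_n(p_m)/Z_n(\lambda)<\infty\quad\text{a.s.}$$
By the Borel–Cantelli lemma there are weights $w_m>0$ with sum one and $\sum w_mW_m<\infty$ a.s. The prior $\frac12\xi_\lambda+\frac12\sum w_m\delta_{p_m}$ is a K–L prior. Its posterior odds for $U$ are eventually at least $n^3/[2n(n+1)\sum w_mW_m]$, which tends to infinity.

Otherwise some member $p$ has $K(p)=K(\lambda)=K_0$. If $p=\lambda$, take $\xi=\delta_p$. If not, $q_\lambda\ne p$ on a set of positive measure. Since $g$ is positive, $S_n=\log[Z_n(\lambda)/Z_n(p)]$ is a nondegenerate random walk with mean zero, so $\limsup S_n=\infty$ a.s. Choose $N_m\ge m$ with
$$P\Big(\max_{m\le n\le N_m}S_n<m\Big)\le2^{-m},$$
and put $\xi=\frac12\delta_p+\frac12\sum_m\nu_{N_m}/[m(m+1)]$. Almost surely, for every large $m$, the posterior odds for $U$ are at least $e^m/[2m(m+1)]$ at some $n\in[m,N_m]$.

The last assertion of (i) follows from Theorem 2.1 and from choosing $U$ closed and disjoint from a given closed set that omits $\lambda$. □

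**3. Universal consistency.** We call $\mathcal P$ *universally consistent* if for every positive density $g$ with $K_0<\infty$ there is a pseudotrue density $p_G$ such that, for every K–L prior,

$$P_{n,\xi}\Rightarrow\delta_{p_G}\quad\text{a.s.}\tag{3.1}$$

The pseudotrue density is then unique, because the point mass at any pseudotrue density is a K–L prior. For the necessity of C1 we use the following nondegeneracy assumption.

**A2:** All members are positive. Every limit $\lambda$ with positive $q_\lambda$ satisfies $\int q_\lambda\,d\mu=1$ and $K_{q_\lambda}(p)<\infty$ for all $p\in\mathcal P$.

Both A1 and A2 hold, for instance, for an arbitrary set of densities lying between two positive constants.

THEOREM 3.1. *Under* A1 *and* A2, *a model is universally consistent if and only if it satisfies* C1 *and* C2. *More precisely:*

(i) *Every model satisfying* C1 *and* C2 *is universally consistent.*

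(ii) *A closed, universally consistent model whose members are positive and have finite mutual divergences satisfies* C2.

(iii) *A universally consistent model satisfying* A1 *and* A2 *is closed.*

PROOF. Let $\mathcal P$ be closed, $g$ positive and $K_0<\infty$. If $\lambda\in L_G$, then $q_\lambda$ is positive and lies below a member $p$. Hence $K_0\le K(p)\le K(\lambda)\le K_0$. As $g$ is positive, this forces $q_\lambda=p$, and so $\lambda=p$. Thus in a closed model

$$L_G\text{ is the set of pseudotrue densities.}\tag{3.2}$$

(i) Let $p_0,p_1$ be pseudotrue, and let $p\ge h:=\sqrt{p_0p_1}$ be a member. Then
$$K_0\le K(p)=K_0-\int g\log(p/h)\,d\mu .$$
So $p=h$ and $\int h\,d\mu=1$, which by the equality case of the Cauchy–Schwarz inequality means $p_0=p_1$. By (3.2), $L_G$ is a single member, and Theorem 2.1 gives (3.1).

(ii) By (3.2), $K_g$ has exactly one minimizer on $\bar{\mathcal P}$ for every positive $g$ with $K_0<\infty$. Lemma A.4 converts this uniqueness into a limit $\lambda$ with $q_\lambda\ge\sqrt{p_0p_1}$. By C1, $q_\lambda$ lies below a member.

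(iii) Let $\lambda$ be a limit with positive $q_\lambda$. By A2 we may take $g=q_\lambda$, and then $K_0<\infty$. Since $K(\lambda)=0$, we have $\lambda\in L_G$. Theorem 2.2(i) and (3.1) give $L_G=\{p_G\}$, so $\lambda$ is a member. The model is therefore closed, and under A2 part (ii) applies as well. □

REMARK 4. Because densities integrate to one, C2 is automatically a strict form of convexity. Suppose C1 and C2 hold, $g$ is positive, $K_0<\infty$ and $g\ge cp$ for all members $p$. Given $p$, choose a member $\bar p\ge h=\sqrt{pp_G}$. Then $\int g\log(\bar p/h)\,d\mu\ge c\int(\bar p-h)\,d\mu$, and $K(\bar p)\ge K_0$ yields
$$K(p)-K_0\ge c\int(\sqrt p-\sqrt{p_G})^2\,d\mu .$$

EXAMPLE 3. The Cauchy densities on $R^k$ with free location and scatter are
$$p_A(x)=c_k\,(z^TAz)^{-(k+1)/2},\qquad z^T=(1,x^T),$$
where $A$ is positive definite and $\det A=1$. If $\|A_j\|\to\infty$ and $A_j/\|A_j\|\to B$, then $p_{A_j}\to0$ locally uniformly off the closed null set $\{z^TBz=0\}$. So C1 holds.

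Write $A_0=T^TT$ and $A_1=T^TDT$ with $D$ diagonal, and put $A=T^TD^{1/2}T$. Then $\det A=1$ and $(z^TAz)^2\le (z^TA_0z)(z^TA_1z)$, which is C2. The model is universally consistent, with no symmetry or unimodality required of $g$. Uniqueness of the fit in this model is known from Copas (1975) and Kent and Tyler (1991), and its geodesic convexity from Auderset, Mazza and Ruh (2005).

**4. Smooth models and asymptotic normality.**

4.1. *Assumptions.* Let $\mathcal P=\{p_\theta\mid\theta\in\Theta\}$ and $l(x,\theta)=\log p_\theta(x)$. Primes denote derivatives in $\theta$, and we write $K(\theta)$ and $Z_n(\theta)$.

**A3:** $\Theta$ is open and connected in $R^d$, and the densities $p_\theta$ are positive and distinct. If $\theta_j$ leaves every compact subset of $\Theta$ and $p_{\theta_j}\to\lambda$, then $q_\lambda$ vanishes on a set of positive measure.

**A4:** $l(x,\cdot)$ is twice continuously differentiable. For each compact $B\subset\Theta$ the function $m_B=\sup_B(\|l'\|^2+\|l''\|)$ is integrable under every member. Moreover $E_\theta l'(X,\theta)=0$, and $I(\theta)=E_\theta l'l'^T=-E_\theta l''$ is positive definite.

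**A5:** The prior satisfies $r\log\xi\{t\mid\|t-\theta\|\le r\}\to0$ as $r\to0$, for every $\theta\in\Theta$.

Every prior with a continuous positive density satisfies A5. Let $\mathcal G$ be the set of densities $g$ such that $g/p_\theta$ lies between two positive constants for some $\theta$.

4.2. *A pointwise criterion.*

THEOREM 4.1. *Under* A3 *and* A4 *the following are equivalent.*

(a) *The model is universally consistent.*

(b) *For some prior satisfying* A5, *the posterior converges in probability, to any limit, under every $g\in\mathcal G$.*

(c) *Every $g\in\mathcal G$ has a unique pseudotrue parameter.*

(d) C2 *holds.*

(e) *For every $\theta\in\Theta$ and $v\in R^d$ there is a $\gamma\in R^d$ with*

$$v^Tl''(x,\theta)v\le\gamma^Tl'(x,\theta)\quad\text{for almost all }x.\tag{4.1}$$

*If these fail, there is a single $g\in\mathcal G$ under which the posterior fails to converge in probability for every prior satisfying* A5.

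PROOF. By Scheffé's theorem and A3, the model is closed and $\theta\mapsto p_\theta$ is a homeomorphism onto $\mathcal P$. For $g\in\mathcal G$ the function $K$ is finite and twice continuously differentiable by A4. Its sublevel sets in $\Theta$ are compact by A3 and lower semicontinuity.

A prior satisfying A5 is thus a K–L prior, so (a) implies (b). Lemma A.5 shows that (b) implies (c), and also gives the last assertion. By (3.2), Lemma A.4 and C1, (c) implies (d). By Theorem 3.1(i), (d) implies (a).

We show that (d) implies (e). For large $j$ choose $\Delta_j$ with

$$l(x,\theta+\Delta_j)\ge\tfrac12\,l(x,\theta+v/j)+\tfrac12\,l(x,\theta-v/j)\quad\text{a.e.}\tag{4.2}$$

Integration under $p_\theta$ gives $K_{p_\theta}(\theta+\Delta_j)\to0$, hence $\Delta_j\to0$. Expanding (4.2) at a fixed $x$ gives
$$\Delta_j^Tl'+o(\|\Delta_j\|)\ge[v^Tl''v+o(1)]/(2j^2).$$
If $j^2\|\Delta_j\|$ were unbounded, division by $\|\Delta_j\|$ along a subsequence would give a unit vector $e$ with $e^Tl'\ge0$ a.e. This is impossible, since $e^Tl'$ has mean zero and positive variance under $p_\theta$. So $2j^2\Delta_j$ has an accumulation point $\gamma$, which satisfies (4.1).

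Finally we show that (e) implies (c). For $v\ne0$ the function $\gamma^Tl'-v^Tl''v$ is nonnegative. It is not a.e. zero, since its mean under $p_\theta$ is $v^TI(\theta)v$. At a stationary point $\theta$ of $K$ we have $\int gl'\,d\mu=0$, and therefore

$$v^TK''(\theta)v=\int g\,(\gamma^Tl'-v^Tl''v)\,d\mu>0.\tag{4.3}$$

So all stationary points are nondegenerate local minima. As the sublevel sets are compact, every trajectory of the gradient flow of $-K$ converges to one of them. Their basins are disjoint open sets covering the connected set $\Theta$, so there is only one. This last step is the uniqueness principle of Mäkeläinen, Schmidt and Styan (1981). □

EXAMPLE 4. For $N(\theta,a+b\theta^2)$ with $a,b>0$, assumptions A3 and A4 hold, and
$$l'(x,0)=x/a,\qquad l''(x,0)=(bx^2-ab-a)/a^2 .$$
No multiple of $x$ lies above this parabola. Thus the failure found by Bunke and Milhaud can be seen without choosing a true distribution.

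4.3. *Asymptotic normality.* Theorems on asymptotic normality usually assume a unique pseudotrue parameter and a nonsingular Hessian under the unknown $G$ [Bunke and Milhaud (1998), assumptions A7 and A9; Kleijn and van der Vaart (2012)]. Universal consistency implies both.

THEOREM 4.2. *Assume* A3, A4 *and* (4.1). *Let $g$ be positive, with $K_0<\infty$ and $\int gm_B\,d\mu<\infty$ for all compact $B$. Then $K$ has exactly one stationary point $\theta_G$. At this point $M_G=-\int gl''d\mu$ and $I_G=\int gl'l'^Td\mu$ are positive definite. If the prior has a continuous positive density and a finite mean, the posterior mean $\hat\theta_n$ tends to $\theta_G$ a.s. and*

$$\mathscr L\{\sqrt n(\hat\theta_n-\theta_G)\}\to N(0,M_G^{-1}I_GM_G^{-1}).$$

PROOF. The argument around (4.3) applies to this $g$ and proves the assertions on $\theta_G$ and $M_G$. The matrix $I_G$ is positive definite because $I(\theta_G)$ is and $g$ is positive.

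The rest is Laplace's method. On a small closed ball $B$ about $\theta_G$, the Hessian of $-n^{-1}\log Z_n$ converges a.s. uniformly to $K''$. Its eigenvalues therefore eventually exceed some $c>0$. The maximizer $\tilde\theta_n$ of $Z_n$ on $B$ tends to $\theta_G$ a.s., and
$$\sqrt n(\tilde\theta_n-\theta_G)=M_G^{-1}n^{-1/2}\sum_{i=1}^n l'(X_i,\theta_G)+o_P(1).$$
The ratio $Z_n(\tilde\theta_n+t/\sqrt n)/Z_n(\tilde\theta_n)$ tends to $\exp(-t^TM_Gt/2)$. It is at most $\exp(-c\|t\|^2/2)$ while its argument lies in $B$. By dominated convergence the posterior mean conditional on $B$ is $\tilde\theta_n+o(n^{-1/2})$ a.s. By (2.2) with $H=1+\|\theta\|$, the complement of $B$ contributes an exponentially small amount. □

**5. Location, regression and heavy tails.** Here $\mu$ is Lebesgue measure. The first result is a converse to Example 1. For related results on M-estimators on the line, see Freedman and Diaconis (1982).

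THEOREM 5.1. *Let $f$ be a continuous, everywhere positive density on $R^k$ with $f(x)=f(-x)$, whose translates have finite mutual divergences. The location family of $f$ is universally consistent if and only if $f$ is log-concave.*

PROOF. The only limit outside the family is $\delta_\infty$, so the family is closed. By Theorem 3.1 and Example 1 it remains to deduce log-concavity from C2.

Put $h_b(x)=\sqrt{f(x-b)f(x+b)}$ and fix $a$. The integral of $h_b$ is continuous in $b$ and vanishes at infinity. So it attains its maximum over the closed set $\{b\mid h_b\ge h_a\}$ at some $b$. By C2 there is an $m$ with $f(\cdot-m)\ge h_b$, and by symmetry also $f(\cdot+m)\ge h_b$. Hence $h_m\ge h_b$, and maximality gives $h_m=h_b$. This forces $f(\cdot-m)=f(\cdot+m)=h_b$, so $m=0$ and $f\ge h_a$. Thus the continuous function $\log f$ is midpoint concave. □

In the next result both C1 and C2 are restrictive. Let $\phi$ be the standard normal density.

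THEOREM 5.2. *Let $\mathcal F$ be a nonempty, uniformly bounded set of measurable functions on $[0,1]^m$. The model $p_f(z,y)=\phi(y-f(z))$, $f\in\mathcal F$, on $[0,1]^m\times R$ is universally consistent if and only if $\mathcal F$ is convex and compact in $L^2$.*

PROOF. A1 is clear. Given $f_j\in\mathcal F$, the laws of $(z,f_j(z))$ for uniform $z$ converge along a subsequence to some $dz\,\nu_z(du)$. So every limit has a density $q=\int\phi(y-u)\nu_z(du)$ with bounded $u$. As $|\log(q/p_f)|\le c(1+|y|)$, A2 holds, and C1 says that every limit is a member.

If $p_{f_j}\to p_f$ weakly, the expectations of $y^2$ and of $yb(z)$, for continuous $b$, converge. Hence $f_j\to f$ weakly in $L^2$ with convergence of the norms, that is, strongly. The converse implication is clear. So C1 is equivalent to compactness of $\mathcal F$.

The function $\log(p_f/\sqrt{p_{f_0}p_{f_1}})$ is affine in $y$ with slope $f-(f_0+f_1)/2$. It is nonnegative exactly when this slope vanishes. So C2 is equivalent to midpoint convexity, and Theorem 3.1 applies. □

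EXAMPLE 5. Let $\mathcal F$ consist of all $f$ with $|f|\le1$, and let $g=[\phi(y-1)+\phi(y+1)]/2$. The class is convex, and the unique pseudotrue function $f=0$ is the true regression function. But $g$ is a limit of members with rapidly oscillating $f=\pm1$, so $K(g)=0<K_0$. By Theorem 2.2(ii), an arbitrarily small contamination of any prior drives the posterior away from $f=0$.

We turn to heavy tails. For $r>k$ let $\mathcal P_r$ be the set of densities $\psi^{-r}$ with $\psi\colon R^k\to(0,\infty]$ convex. These are the $s$-concave densities with $s=-1/r$. The Cauchy densities belong to $\mathcal P_{k+1}$.

THEOREM 5.3. (i) *Let $\mathcal P$ be a closed, universally consistent model of quasi-concave densities on $R^k$. Suppose it contains all translates of a continuous, positive, spherically symmetric density $f$, and that these have finite mutual divergences. Then $f(x)=O(\|x\|^{-k-1})$.*

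(ii) *$\mathcal P_r$ is universally consistent if and only if $r\ge k+1$. In that case* (3.1) *holds also for the $L^1$ topology on $\mathcal P_r$.*

PROOF. (i) Write $f(x)=f_0(\|x\|)$; the function $f_0$ is nonincreasing. Let $v_0,\dots,v_k$ be the vertices of a regular simplex with edges of length one. Let $h$ be the geometric mean of the $k+1$ densities $f(\cdot-Rv_i)$. By (3.2), Lemma A.4 and C1, some member $p$ satisfies $p\ge h$. Hence within distance one of each $Rv_i$ there is a point at which
$$p\ge f_0(1)^{1/(k+1)}f_0(R+1)^{k/(k+1)} .$$
By quasi-concavity this bound holds on the convex hull of those points, which has volume at least $cR^k$ for large $R$. Since $\int p=1$, we obtain $f_0(R+1)=O(R^{-k-1})$.

(ii) By Lemma A.6, $\mathcal P_r$ is closed, and weak convergence to a positive member implies convergence in $L^1$. By Lemma A.7, C2 holds for $r\ge k+1$. Theorem 3.1(i) gives sufficiency. Necessity follows from (i) with $f(x)=c(1+\|x\|)^{-r}$. □

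REMARK 5. Maximum likelihood in $\mathcal P_r$ was studied by Seregin and Wellner (2010) and Doss and Wellner (2016). Koenker and Mizera (2010) used other criteria in order to obtain convex problems. The proof of Lemma A.7 shows that for $r\ge k+1$ the likelihood problem is itself convex in the logarithms of the density values. It also shows that for $r>k+1$ a sample not contained in a hyperplane has at most one maximum likelihood estimate, up to null sets; see the end of Appendix A.4.

## APPENDIX

**A.1. Lemmas for Section 2.**

LEMMA A.1. *For every nonempty closed $F\subset\mathscr M$ and every finite measure $\zeta$ on $\Theta$,*
$$\limsup_n\frac1n\log\int_{\{p_\theta\in F\}}Z_n\,d\zeta\le-\min_FK\quad a.s.$$

PROOF. Let $c<\min_FK$. For $\lambda\in F$, formula (1.2) gives, after adding a constant, a continuous $u$ with $\int u\,dG>c$ and $\int e^ud\lambda<1$. Finitely many of the open sets $V_u=\{\lambda\mid\int e^ud\lambda<1\}$ cover $F$. By Fubini's theorem, the variable
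$$\exp\Big(\sum_{i=1}^nu(X_i)\Big)\int_{\{p_\theta\in V_u\}}Z_n\,d\zeta$$
has expectation at most $\zeta(\Theta)$. So a.s. it is eventually below $n^2$. Also $\sum u(X_i)\ge nc$ eventually. Sum over the cover and let $c$ increase to $\min_FK$. □

LEMMA A.2. *For a K–L prior, $\liminf n^{-1}\log\int Z_nd\xi\ge-K_0$ a.s.*

PROOF. Let $B=\{K(p_\theta)<K_0+\varepsilon\}$. By Jensen's inequality,
$$\log\int Z_n\,d\xi\ge\log\xi(B)+\sum_{i=1}^n\frac1{\xi(B)}\int_B\log\frac{p_\theta(X_i)}{g(X_i)}\,d\xi(\theta).$$
The summands are i.i.d., have integrable positive parts and have mean at least $-K_0-\varepsilon$. Apply the strong law. □

LEMMA A.3. *Assume* A1. *For every limit $\lambda$ and neighborhood $U$ of $\lambda$ there are finitely supported priors $\nu_N$ on $\mathcal P\cap U$ such that* (2.3) *holds for every $g$ with $K(\lambda)<\infty$.*

PROOF. Put $q=q_\lambda$. Choose members $p_j\in U$ with $p_j\to\lambda$ and with a set $O$ as in A1.

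Let $C\subset O$ be compact, and let $V\supset C$ be open with compact closure in $O$. For large $j$ the $p_j$ are bounded in $L^2(V,\mu)$. Testing against continuous functions with compact support in $V$ shows that every weak accumulation point is a density of $\lambda$ on $V$. Therefore $p_j\to q$ weakly in $L^2(C,\mu)$.

The tensor powers $p_j^{\otimes n}$ then tend weakly to $q^{\otimes n}$ in $L^2(C^n,\mu^n)$, since they are bounded and converge against product functions. Apply Mazur's theorem in the direct sum over $n\le N$. It gives convex combinations that converge in $L^2(C^n)$, hence in $L^1(C^n)$, for all $n\le N$ at once. We may choose $C$ so that the integral of $q$ outside $C$ is arbitrarily small. We thus obtain $\nu_N$ such that $m_{n,N}=\int p^{\otimes n}d\nu_N(p)$ satisfies
$$\int(q^{\otimes n}-m_{n,N})^+\,d\mu^n\le e^{-N^2},\qquad n\le N.$$

Put $c=K(\lambda)+1$. The event
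$$\{m_{n,N}<q^{\otimes n}/2,\ \ g^{\otimes n}\le e^{nc}q^{\otimes n}\}$$
has $G^n$-probability at most $2e^{nc-N^2}$. These bounds are summable over all pairs $n\le N$, so a.s. only finitely many of the events occur. By the strong law the second inequality in the event holds for all large $n$. This proves (2.3). □

**A.2. From uniqueness to geometric means.**

LEMMA A.4. *Let $p_0,\dots,p_m$ be positive members with $K_{p_0}(p_i)<\infty$, and let $h$ be their geometric mean. Let $\mathcal G_0$ be the set of densities $g$ with $g/p_0$ between two positive constants. If $K_g$ has exactly one minimizer on $\bar{\mathcal P}$ for each $g\in\mathcal G_0$, then $q_\lambda\ge h$ for some limit $\lambda$.*

PROOF. For $g\in\mathcal G_0$ all $K_g(p_i)$ are finite. Put
$$a_g(\lambda):=\int g\log(q_\lambda/h)\,d\mu=\frac1{m+1}\sum_{i=0}^mK_g(p_i)-K_g(\lambda).$$
This is linear in $g$. As a function of $\lambda$ it is upper semicontinuous and bounded above. Since $\sum_ia_g(p_i)=0$, its maximum on $\bar{\mathcal P}$ is nonnegative. We show that one limit makes all $a_g$ nonnegative.

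Fix $g_1,\dots,g_N\in\mathcal G_0$ and write $a_i=a_{g_i}$. For $w\in(0,\infty)^N$ let
$$F(w):=\max_{\lambda\in\bar{\mathcal P}}\sum_{i=1}^Nw_ia_i(\lambda).$$
This function is finite, nonnegative and convex, hence continuous. Since $\mathcal G_0$ is convex, the maximum is attained at exactly one point $\lambda_w$. The vector $(a_i(\lambda_w))_i$ is a subgradient of $F$ at $w$.

Let $w^j\to w\in(0,\infty)^N$. By upper semicontinuity every accumulation point of $\lambda_{w^j}$ attains $F(w)$, so $\lambda_{w^j}\to\lambda_w$. Hence $\limsup_ja_i(\lambda_{w^j})\le a_i(\lambda_w)$ for each $i$. Since the weighted sums converge to $F(w)$ and all $w_i>0$, each $a_i(\lambda_{w^j})$ converges to $a_i(\lambda_w)$. Thus $F$ has a continuous selection of subgradients, and so it is differentiable with $\partial F/\partial w_i=a_i(\lambda_w)$.

For $\varepsilon>0$ the function $F(w)+\varepsilon\sum_i(w_i-\log w_i)$ attains its minimum in $(0,\infty)^N$. At a minimum point,
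$$a_i(\lambda_w)=\varepsilon(w_i^{-1}-1)\ge-\varepsilon,\qquad i=1,\dots,N.$$
So the compact sets $\{\lambda\in\bar{\mathcal P}\mid a_g(\lambda)\ge-\varepsilon\}$, for $g\in\mathcal G_0$ and $\varepsilon>0$, have the finite intersection property. Let $\lambda$ belong to all of them.

Taking $g=p_0$ shows that $\log(q_\lambda/h)$ is integrable under $p_0$. Now take $g$ proportional to $p_0(\eta+1_{\{q_\lambda<h\}})$ and let $\eta\to0$. We obtain
$$\int_{\{q_\lambda<h\}}p_0\log(q_\lambda/h)\,d\mu\ge0 .$$
The integrand is negative, so $\{q_\lambda<h\}$ is a null set. □

**A.3. Failure of convergence in smooth models.**

LEMMA A.5. *Assume* A3–A5. *If $g\in\mathcal G$ has more than one pseudotrue parameter, the posterior does not converge in probability.*

PROOF. Suppose it does. The posterior is symmetric in the observations, so by the Hewitt–Savage law its limit $\nu$ is nonrandom. By Theorem 2.1 and (3.2), $\nu$ is carried by the pseudotrue parameters. Choose $\theta_2$ in its support and a pseudotrue $\theta_1\ne\theta_2$.

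The variable $l(X,\theta_1)-l(X,\theta_2)$ has mean zero and finite positive variance. So the event $\{Z_n(\theta_1)\ge e^{3\sqrt n}Z_n(\theta_2)\}$ has a limiting probability $2c>0$.

Let $B$ be the open ball of small radius $r$ about $\theta_2$. For $\theta\in B$ the variable $l(X,\theta)-l(X,\theta_2)$ has nonpositive mean. It is Lipschitz in $\theta$ with a square integrable constant. The expected supremum over $B$ of its centered empirical process is therefore $O(r)$, uniformly in $n$ [van der Vaart (1998), Example 19.7 and Corollary 19.35]. For small $r$ it follows that
$$P\Big(\sup_BZ_n\le e^{\sqrt n}Z_n(\theta_2)\Big)\ge1-c .$$

On the ball of radius $\varepsilon/\sqrt n$ about $\theta_1$, A4 and the strong law give eventually $\log[Z_n(\theta)/Z_n(\theta_1)]\ge-C\varepsilon\sqrt n$, where $C$ does not depend on $\varepsilon$. By A5 this ball has prior mass $e^{-o(\sqrt n)}$. Hence a.s. $\int Z_nd\xi\ge e^{-\sqrt n}Z_n(\theta_1)$ eventually.

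Together these bounds give $\liminf_nP(P_{n,\xi}(B)\le e^{-\sqrt n})\ge c$. But convergence to $\nu$ implies $P_{n,\xi}(B)\ge\nu(B)/2>0$ with probability tending to one. □

**A.4. Lemmas for Theorem 5.3.**

LEMMA A.6. *If $p_j\in\mathcal P_r$ tends to a limit $\lambda$ with positive $q_\lambda$, then $q_\lambda=\psi^{-r}$ for a finite positive convex function $\psi$, and a subsequence of $(p_j)$ tends to $q_\lambda$ locally uniformly.*

PROOF. Every open ball $B$ has $\lambda(B)>0$. So for large $j$ it contains a point at which $p_j\ge\lambda(B)/[2\mu(B)]$. Given a compact set, there are $k+1$ balls such that any choice of one point from each has a convex hull containing that set. Hence the nonnegative convex functions $p_j^{-1/r}$ are eventually uniformly bounded on each compact set. A subsequence converges locally uniformly to a finite convex $\psi\ge0$.

Fatou's lemma gives $\int\psi^{-r}\le1$. Since $\psi$ is locally Lipschitz and $r>k$, it has no zero. So $p_j\to\psi^{-r}$ locally uniformly along the subsequence, and $q_\lambda=\psi^{-r}$. □

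Normalizing $\psi^{-r}$ proves C1. If $\lambda$ is a member, Scheffé's theorem, applied along subsequences, gives convergence in $L^1$.

For $r=k+1$ the next lemma is a form of the dual logarithmic Brunn–Minkowski inequality of Saroglou (2016), which suggested the argument.

LEMMA A.7. *If $r\ge k+1$, then $\mathcal P_r$ satisfies* C2.

PROOF. Let $\Delta$ be a simplex with vertices $x_0,\dots,x_k$, and let $f$ be positive at these points. Put $\psi_i=f(x_i)^{-1/r}$. Let $J_\Delta(f)$ be the integral over $\Delta$ of the $(-r)$th power of the affine interpolant of the $\psi_i$. With $dt$ the uniform probability on the standard simplex,
$$J_\Delta(f)=\mu(\Delta)\int\Big(\sum t_i\psi_i\Big)^{-r}dt .$$
The substitution $u_i=t_i\psi_i/\sum t_j\psi_j$ maps the standard simplex onto itself. Its Jacobian is $(\prod\psi_i)(\sum t_j\psi_j)^{-k-1}$, and $\sum u_i/\psi_i=1/\sum t_j\psi_j$. With $y_i=r^{-1}\log f(x_i)$ we obtain the classical Euler transformation

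$$J_\Delta(f)=\mu(\Delta)\,e^{y_0+\dots+y_k}\int\Big(\sum u_ie^{y_i}\Big)^{r-k-1}du.\tag{A.1}$$

Since $r-k-1\ge0$, the integrand is log-convex in $y$. By the Cauchy–Schwarz inequality so is $J_\Delta$.

Now let $p_0,p_1\in\mathcal P_r$, with distributions $P_0,P_1$, and put $h=\sqrt{p_0p_1}$. Let $D$ be the interior of the convex set $\{h>0\}$. If $D$ is empty, then $h=0$ a.e. and there is nothing to prove.

Otherwise let $S\subset D$ be finite and not contained in a hyperplane. Let $\psi_S$ be the largest convex function that is at most $h^{-1/r}$ on $S$; it is infinite outside the convex hull of $S$. Its graph consists of the lower faces of a polytope. So the convex hull of $S$ splits into simplices $\Delta$ with vertices in $S$, such that $\psi_S$ is affine on each $\Delta$ and equals $h^{-1/r}$ at its vertices. Convexity of $p_i^{-1/r}$ gives $J_\Delta(p_i)\le P_i(\Delta)$. Hence

$$\int\psi_S^{-r}\,d\mu=\sum_\Delta J_\Delta(h)\le\sum_\Delta\sqrt{J_\Delta(p_0)J_\Delta(p_1)}\le\sum_\Delta\sqrt{P_0(\Delta)P_1(\Delta)}\le1.\tag{A.2}$$

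Let $S$ increase to a countable dense subset of $D$. Then $\psi_S$ decreases to a convex function $\psi\ge0$ that is finite exactly on $D$. Monotone convergence gives $\int\psi^{-r}\le1$, and $\psi$ has no zero, as in Lemma A.6. Both $\psi$ and $h$ are continuous on $D$, so $\psi^{-r}\ge h$ there. The member $\psi^{-r}/\int\psi^{-r}$ therefore lies above $h$ a.e. □

It remains to prove the assertions of Remark 5. Let $S$ be the set of sample points. The integral of the least $s$-concave function above given positive values on $S$ is the maximum of $\sum J_\Delta$ over all triangulations with vertices in $S$. By (A.1), for $r\ge k+1$ it is convex in the logarithms of those values, while the log likelihood is linear in them.

Now let $r>k+1$, and let $p_0,p_1$ both maximize the likelihood. The derivation of (A.2) applies to this $S$. Since $\psi_S^{-r}\ge h$ on $S$, equality must hold throughout (A.2); otherwise normalizing $\psi_S^{-r}$ would give a larger likelihood. So the simplices carry both distributions, and $J_\Delta(p_0)=P_0(\Delta)=P_1(\Delta)=J_\Delta(p_1)$ for each $\Delta$. The logarithm of (A.1) is strictly convex except in the direction $(1,\dots,1)$. Hence $p_0/p_1$ is constant on the vertices of $\Delta$, and by homogeneity of $J_\Delta$ the constant is one. Each $p_i$ agrees a.e. on $\Delta$ with its interpolant, so $p_0=p_1$ a.e.
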